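# Typical Determinants and the Spectra of Non-Hermitian Random Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a random $n\times n$ matrix $X$ with independent columns, we study the typical value of $\log|\det X|$. This quantity governs randomized rounding for determinant maximization, and it determines the eigenvalue distribution of non-Hermitian random matrices. Nikolov and Singh [NS16] used a geometric program to estimate the *mean* of $|\det X|^2$ within a factor $e^n$. Our main result is that a regularized form of this program gives the *typical* value, with an arbitrarily small loss in the exponent. We assume only mild anti-concentration: the means, covariances and sparsity pattern are arbitrary. The error bound is optimal up to a doubly logarithmic factor.

As a consequence, we determine the limiting eigenvalue distribution of finite range non-Hermitian Anderson models with continuous disorder, in every dimension. On tori, and on finite quotients approximating any group, it is the Brown measure of the infinite operator. With open boundary it is given by a variational formula that does not depend on the shape of the domain. At weak disorder this becomes the amoeba formula proposed by Wang, Song and Wang [WSW24]. The proof rests on a nearly lossless variant of Gurvits's inequality for stable polynomials.

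## 1 Introduction

Let $X$ be a random $n\times n$ complex matrix whose columns $X_1,\dots,X_n$ are independent, with second moment matrices $S_i=\mathbb E X_iX_i^*$. The columns need not be centered, and the entries of a column may be dependent. The mean of $|\det X|^2$ is the mixed discriminant of $S_1,\dots,S_n$. We ask for its typical value, that is, for $\mathbb E\log|\det X|^2$ up to an error that is small compared with $n$. The mean and the typical value can be exponentially far apart, as they are for a diagonal Gaussian matrix. We describe three settings in which this question arises.

In *determinant maximization under partition constraints*, the algorithm of Nikolov and Singh [NS16] samples vectors independently from the parts. With $n$ parts in dimension $n$, the inner minimization of their relaxation is the geometric program
$$\operatorname{cap}(S_1,\dots,S_n)=\inf_{y>0}\frac{\det(\sum_i y_iS_i)}{\prod_i y_i}.$$
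They show that it estimates $\mathbb E|\det X|^2$ within $e^n$. They close by pointing out that, because of the variance, this does not control a typical outcome. The same difficulty occurs for determinant estimators of permanents and mixed discriminants [Bar99, RZ16].

In *random matrix theory*, the empirical eigenvalue distribution of a matrix $H$ is $\frac1{2\pi}\Delta_z\frac1n\log|\det(H-z)|$. With $X=H-z$, the regularized quantity $\log\det(XX^*+\varepsilon I)$ is determined by moments and is easy to handle. The central difficulty is to let $\varepsilon\to0$, which means controlling the small singular values [BC12]. This step can fail. Let $J$ be the nilpotent shift and let $V$ be diagonal with independent entries uniform on the unit circle. Then $3J+V$ has determinant of modulus $1$, although $n-1$ of its singular values are at least $2$.

In *mathematical physics*, the non-Hermitian Anderson model of Hatano and Nelson [HN96] is the sum of a translation invariant hopping operator on $\mathbb Z^d$ and a random potential. Its eigenvalues depend drastically on the boundary condition, a phenomenon known as the skin effect. For $d=1$ the density of states can be found with transfer matrices [GK00, GK05]. For $d\ge2$ we know of no earlier general proof that it exists.

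### 1.1 Our Results and Techniques

Let $0<\kappa\le1\le K$. A random vector $Z$ with second moment matrix $S$ is *$(\kappa,K)$-regular* if
$$\mathbb E|w^*Z|^{-2\kappa}\le K\,(w^*Sw)^{-\kappa}\qquad\text{whenever } w^*Sw>0 .$$
A real or complex random variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$ is *Hölder* if, for some $K_0$ and $0<\gamma\le1$, we have $\Pr[|\xi-a|\le t]\le K_0t^\gamma$ for all $a$ and all $t>0$. Examples are variables with a bounded density, and the uniform distribution on the unit circle.

Let the $\xi_j$ be independent copies of a Hölder variable, and let $m,b_j$ be deterministic vectors. Then $m+\sum_j\xi_jb_j$ is regular, with constants depending only on $K_0$ and $\gamma$ (Lemma A.1).

For $u\in\mathbb R^n$ define
$$f_\varepsilon(u)=\log\det\Big(\sum_{i=1}^n e^{u_i}\big(X_iX_i^*+\varepsilon S_i\big)\Big)-\sum_{i=1}^n u_i .$$
This is a convex function of $u$. Our main theorem is the following.

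**Theorem 1.1** *Let $X$ have independent $(\kappa,K)$-regular columns, and let $\mathbb E|\det X|^2>0$. For every $0<\varepsilon\le e^{-3}$,*
$$0\le\inf_{u\in\mathbb R^n}\mathbb E f_\varepsilon(u)-\mathbb E\log|\det X|^2\le\omega(\varepsilon)\,n,\qquad \omega(\varepsilon)=C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)},$$
*where $C$ depends only on $\kappa$ and $K$.*

The expectation is indeed typical, because $\log|\det X|^2$ has fluctuations of order at most $\sqrt n$ (Lemma 2.7).

To interpret the theorem, multiply column $i$ by $e^{u_i/2}$, and change basis so that the resulting matrix $Y$ satisfies $\mathbb EYY^*=I$. Then
$$f_\varepsilon(u)-\log|\det X|^2=\sum_j\log\big(1+\varepsilon/s_j(Y)^2\big),$$
where the $s_j$ are singular values. So *a deterministic scaling always makes the small singular values negligible*. In the presence of symmetry no scaling is needed.

**Theorem 1.2** *Let $X$ have independent $(\kappa,K)$-regular columns and $\mathbb EXX^*\succeq\sigma^2I$, where $\sigma>0$. Suppose that its law is invariant under conjugation by a transitive group of permutation matrices. Then for $0<\varepsilon\le e^{-3}$,*
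$$\mathbb E\sum_j\log\Big(1+\frac{\varepsilon\sigma^2}{s_j(X)^2}\Big)\le\omega(\varepsilon)n,\qquad \mathbb E\,\#\{j:s_j(X)\le\varepsilon\sigma\}\le Cn\,\frac{\log\log(1/\varepsilon)}{\log^2(1/\varepsilon)} .$$

Both theorems are optimal up to the factor $\log\log(1/\varepsilon)$. In Dyson's disordered chain [Dys53], a fraction $\Omega(1/\log^2(1/\varepsilon))$ of the singular values lies below $\varepsilon$ (see Appendix B). Theorem 1.2 says that no homogeneous regular model is much worse.

We turn to eigenvalues. From now on $\xi$ is a bounded Hölder variable, and all sequences of matrices have strictly increasing sizes. Let $\Gamma$ be a countable group, let $A\subset\Gamma$ be finite, and let $a_g,b_g\in\mathbb C$ for $g\in A$. With independent copies $\xi_{x,g}$ of $\xi$, define a bounded operator on $\ell^2(\Gamma)$ by
$$H\delta_x=\sum_{g\in A}(a_g+b_g\xi_{x,g})\,\delta_{xg}. \tag{1}$$
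Put
$$U_\varepsilon(z)=\tfrac12\,\mathbb E\big\langle\log\big((H-z)(H-z)^*+\varepsilon\big)\delta_x,\delta_x\big\rangle,\qquad U(z)=\inf_{\varepsilon>0}U_\varepsilon(z).$$
These do not depend on $x$. The *Brown measure* of $H$ is $\frac1{2\pi}\Delta U$ [Bro86].

**Theorem 1.3** *Suppose that some $b_g$ is nonzero. Let $N_k$ be normal subgroups of finite index such that each nontrivial element of $\Gamma$ lies in only finitely many of them. Define $H_k$ on $\Gamma/N_k$ by (1). Then the empirical eigenvalue distribution of $H_k$ converges weakly, almost surely, to the Brown measure of $H$.*

For $\Gamma=\mathbb Z^d$ this covers the Hatano–Nelson model and random band matrices of fixed bandwidth, with periodic boundary.

Open boundaries lead to a different formula. For $h\in\mathbb R^d$, let $H^h$ be obtained from $H$ by multiplying $a_g$ and $b_g$ by $e^{\langle h,g\rangle}$. Let $U_\varepsilon(z,h)$ and $U(z,h)$ be the corresponding functions. Finite sets $\Omega_k\subset\mathbb Z^d$ form a *Følner sequence* if $|\Omega_k\triangle(\Omega_k+g)|=o(|\Omega_k|)$ for every $g$.

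**Theorem 1.4** *Let $\Gamma=\mathbb Z^d$, $0\in A$ and $b_0\ne0$. Suppose that $\{g\in A:(a_g,b_g)\neq(0,0)\}$ generates $\mathbb Z^d$ as a semigroup. For every Følner sequence, the empirical eigenvalue distribution of the principal submatrix $H_{\Omega_k}$ converges weakly, almost surely, to*
$$\frac1{2\pi}\Delta_z\inf_{h\in\mathbb R^d}U(z,h).$$

**Corollary 1.5** *In Theorem 1.4, let $b_g=0$ for $g\ne0$, and let $\xi$ be rotation invariant. As $b_0\to0$, the limiting measure converges weakly to*
$$\frac1{2\pi}\Delta_z\inf_{h\in\mathbb R^d}\int_{[0,2\pi]^d}\log\Big|\sum_g a_ge^{\langle h,g\rangle+i\langle\theta,g\rangle}-z\Big|\,\frac{d\theta}{(2\pi)^d}.$$

This is the amoeba formula, which was proposed in [WSW24] on heuristic and numerical grounds. We obtain it for single band models, in the limit of weak bulk disorder.

Our last application shows that expansion can take the place of symmetry.

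**Theorem 1.6** *Fix $c,\sigma>0$. Let each $M_k$ be a deterministic matrix with at most $1/c$ nonzero entries in every row and column, all with modulus in $[c,1/c]$. Suppose that for every set $T$ of at most half the indices, each of the blocks $T\times T^c$ and $T^c\times T$ has at least $c|T|$ nonzero entries. Let $H_k=M_k+\sigma\operatorname{diag}(\xi_x)$, with independent copies $\xi_x$ of $\xi$.*

*Suppose that for every $z$ the expected singular value distribution of $H_k-z$ has a weak limit $\nu_z$. Then the empirical eigenvalue distribution of $H_k$ converges weakly, almost surely, to $\frac1{2\pi}\Delta_z\int\log s\,d\nu_z(s)$.*

**Techniques.** We never estimate the least singular value. We first allow $u$ to depend on the sample, so that we are computing the capacity of the matrices $X_iX_i^*+\varepsilon S_i$. Gurvits's induction [Gur08], which drives the analysis in [NS16], compares a capacity with a mixed discriminant at the cost of a factor $e$ per variable. We show that the cost drops to $e^{\sqrt\varepsilon}$ if, in exchange, the regularization grows from $\varepsilon$ to $\sqrt\varepsilon$. Unlike capacity, the mixed discriminant is multilinear, so its regularization can be removed one column at a time. The use of anti-concentration column by column goes back to Barvinok [Bar99]; see also [ESV17].

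We then make $u$ deterministic. The function $e^{f_\varepsilon(u)}$ is a Laurent polynomial in the $e^{u_i}$, and the logarithm of each coefficient is concentrated. Relatively few coefficients carry a low power of $\varepsilon$, so a weighted union bound controls them all. It follows that the best scaling for an independent copy of $X$ is also good for $X$, at a smaller $\varepsilon$. The comparison with an independent copy is the usual symmetrization device of learning theory.

### 1.2 More Related Work

The capacity of a tuple of matrices was studied by Gurvits and Samorodnitsky [GS00]. For the optimization problem of [NS16], algorithms that find an $e^{O(n)}$-approximate solution were recently given by Sun and Vondrák [SV26] and by Bansal and Xu [BX26]. Capacity also appears in formulas for Fuglede–Kadison determinants of matrix valued semicircular elements [MS24, Kar26].

Small singular values of inhomogeneous matrices were bounded under connectivity assumptions in [RZ16, CHNR18]. Tikhomirov [Tik23] gave a general bound on the least singular value, and showed that it can be exponentially small. The circular law for band matrices of growing bandwidth is treated by Han [Han26]. Han and Song [HS26] prove it for doubly stochastic variance profiles whose entries tend to zero, by showing that the second moment gives the scale of the determinant. We do not require the entries to be small, and in our applications the second moment generally gives the wrong scale.

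At bounded degree, limit laws are known for tridiagonal matrices [GK00, GK05] and for sparse matrices with i.i.d. entries [SSS23]. Convergence to the Brown measure can also be forced by adding a small *dense* random matrix [Śni02, GWZ14, BPZ19]. Theorems 1.3 and 1.6 need randomness only on the diagonal. For $d=1$ and no disorder, the formula in Corollary 1.5 is classical [SS60, Hir67]. The tilt $h$ appears in those works and in [HN96].

## 2 A Simple Case: Scalings Chosen after Sampling

We first treat the case where the infimum is inside the expectation. This case contains the main idea, and here the error is a power of $\varepsilon$.

**Theorem 2.1** *Under the assumptions of Theorem 1.1, for every $0<\eta\le1$,*
$$\mathbb E\inf_u f_{\eta^2}(u)\le\mathbb E\log|\det X|^2+(\eta+K\eta^\kappa/\kappa)\,n .$$

### 2.1 Geometric Program

For positive semidefinite (PSD) matrices $W_1,\dots,W_n$, let $D(W_1,\dots,W_n)$ be the coefficient of $y_1\cdots y_n$ in $\det(\sum_iy_iW_i)$. This is the mixed discriminant, without the factor $1/n!$. It is multilinear and nonnegative, and hence monotone in each argument. We have $D(X_1X_1^*,\dots,X_nX_n^*)=|\det X|^2$, so $\mathbb E|\det X|^2=D(S_1,\dots,S_n)$.

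For vectors $x_1,\dots,x_n$, consider the polynomial
$$p(y,t)=\det\Big(\sum_i\big(y_ix_ix_i^*+t_iS_i\big)\Big).$$
Write each $S_i$ as a sum of rank one PSD matrices. The Cauchy–Binet formula gives
$$p(y,t)=\sum_{I,\beta}c_{I,\beta}(x)\,t^\beta\prod_{i\notin I}y_i ,$$
where $I\subseteq[n]$, $\beta\in\mathbb Z_+^n$ and $|\beta|=|I|$. Each $c_{I,\beta}$ is a finite sum of squared moduli of multilinear forms in the vectors $(x_i)_{i\notin I}$. Moreover $c_{\emptyset,0}(X)=|\det X|^2$. Substituting $y_i=e^{u_i}$ and $t_i=\varepsilon e^{u_i}$, we get
$$e^{f_\varepsilon(u)}=\sum_{I,\beta}\varepsilon^{|I|}\,c_{I,\beta}(X)\,e^{\langle\beta-1_I,u\rangle}. \tag{2}$$
Thus $f_\varepsilon$ is convex, is unchanged when a constant is added to all the $u_i$, and is at least $\log|\det X|^2$. The last fact is the lower bound in Theorem 1.1.

### 2.2 Stable Polynomials

**Definition 2.2** *A real polynomial is stable if it is identically zero, or if it has no root all of whose coordinates have positive imaginary part.*

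**Theorem 2.3** *[BB08, Wag11] If $W_1,\dots,W_m$ are Hermitian PSD matrices, then $\det(\sum_jz_jW_j)$ is stable. Stability is preserved by taking a partial derivative, and by substituting a real number for a variable.*

Derivatives in a nonnegative direction $a$ also preserve stability. Indeed, $p(z+wa)$ is stable in $(z,w)$, so we may differentiate in $w$ and set $w=0$.

The next lemma replaces the univariate step in Gurvits's induction.

**Lemma 2.4** *Let $P(y,t)=q(t)+y\,r(t)$ be stable with nonnegative coefficients, and let $0<\eta\le1$. Then*
$$\inf_{y>0}\frac{P(y,\eta^2y)}{y}\le e^\eta\big(r(0)+\eta q'(0)\big).$$

**Proof:** The left hand side equals $\inf_{t>0}\big(\eta^2q(t)/t+r(t)\big)$. If $q(0)=0$, let $t\to0$. So assume $q(0)>0$, and put $a=q'(0)/q(0)$.

The polynomial $q=P(0,\cdot)$ is stable, so its roots are real, and therefore negative. Writing $q(t)=q(0)\prod_j(1+a_jt)$, we get $q(t)\le q(0)e^{at}$ for $t\ge0$.

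Next, $\operatorname{Im}(r(t)/q(t))\le0$ whenever $\operatorname{Im}t>0$. Otherwise $y=-q(t)/r(t)$ would lie in the upper half plane and satisfy $P(y,t)=0$. Letting $t$ approach the real axis, we see that $r/q$ has nonpositive derivative on $[0,\infty)$. Hence $r(t)\le r(0)e^{at}$, and
$$\eta^2q(t)/t+r(t)\le e^{at}\big(\eta^2q(0)/t+r(0)\big).$$
Take $t=\eta/a$ if $a>0$, and let $t\to\infty$ if $a=0$. $\square$

**Lemma 2.5** *For all vectors $x_i$, all PSD matrices $S_i$, and $0<\eta\le1$,*
$$\operatorname{cap}\big((x_ix_i^*+\eta^2S_i)_{i\le n}\big)\le e^{\eta n}\,D\big((x_ix_i^*+\eta S_i)_{i\le n}\big).$$

**Proof:** Let $p_n=p$, and define
$$p_{k-1}=(\partial_{y_k}+\eta\,\partial_{t_k})\,p_k\big|_{y_k=t_k=0}.$$
By Theorem 2.3, each $p_k$ is a stable polynomial in $(y_i,t_i)_{i\le k}$. It has nonnegative coefficients and degree at most one in each $y_i$. Put
$$C_k=\inf_{y_1,\dots,y_k>0}\frac{p_k(y,\eta^2y)}{y_1\cdots y_k}.$$
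Fix $y_i>0$ and $t_i=\eta^2y_i$ for $i<k$, and apply Lemma 2.4 in the two remaining variables. Taking the infimum over $y_1,\dots,y_{k-1}$ gives $C_k\le e^\eta C_{k-1}$.

Now $C_n$ is the capacity in the statement. The constant $C_0=p_0$ is the coefficient of $y_1\cdots y_n$ in $p(y,\eta y)$, which is the mixed discriminant in the statement. $\square$

For $x_i=0$ and $\eta=1$ we recover the known bound $\operatorname{cap}(S_1,\dots,S_n)\le e^nD(S_1,\dots,S_n)$.

### 2.3 Removing the Regularization

We use regularity only through the following observation.

**Lemma 2.6** *Let $Z$ be $(\kappa,K)$-regular with second moment matrix $S$. Let $Q$ be PSD with $\operatorname{tr}(QS)>0$. Then $\zeta=Z^*QZ/\operatorname{tr}(QS)$ satisfies $\mathbb E\zeta=1$ and $\mathbb E\zeta^{-\kappa}\le K$.*

**Proof:** Write $Q=\sum_jw_jw_j^*$. Terms with $w_j^*Sw_j=0$ vanish almost surely. So $\zeta$ is a convex combination of the variables $|w_j^*Z|^2/w_j^*Sw_j$, and the claim follows from the convexity of $x^{-\kappa}$. $\square$

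A standard martingale argument, given in Appendix B, turns this into concentration. Put $B=(K+1)^2/\kappa^2$.

**Lemma 2.7** *Let $c=c_{I,\beta}(X)$ satisfy $\mathbb Ec>0$. Then $c>0$ almost surely, $\log c$ is integrable, and*
$$\mathbb E\,e^{\lambda(\log c-\mathbb E\log c)}\le e^{B\lambda^2n}\qquad\text{for }|\lambda|\le\kappa .$$
*In particular, $\Pr[|\log c-\mathbb E\log c|\ge\delta n]\le2e^{-\delta^2n/(4B)}$ for $0<\delta\le1$.*

**Proof of Theorem 2.1:** Let $D_k$ be the mixed discriminant whose $i$-th argument is $X_iX_i^*+\eta S_i$ for $i\le k$, and $X_iX_i^*$ for $i>k$. Then $D_k\ge D_0=|\det X|^2$, which is almost surely positive by Lemma 2.7.

Condition on all columns except $X_k$. As a function of its $k$-th argument $W$, the mixed discriminant has the form $\operatorname{tr}(QW)$ with $Q$ PSD. Therefore
$$D_{k-1}=X_k^*QX_k,\qquad D_k=X_k^*QX_k+\eta\operatorname{tr}(QS_k).$$
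Here $\operatorname{tr}(QS_k)>0$ almost surely, since it is the conditional mean of $D_{k-1}$. By Lemma 2.6 and the inequality $\log(1+x)\le x^\kappa/\kappa$,
$$\mathbb E\log\frac{D_k}{D_{k-1}}=\mathbb E\log(1+\eta/\zeta)\le K\eta^\kappa/\kappa .$$
Lemma 2.5 gives $\inf_uf_{\eta^2}(u)\le\eta n+\log D_n$. Summing over $k$ proves the theorem. $\square$

## 3 Deterministic Scalings

### 3.1 General Matrices

**Proof of Theorem 1.1:** Put $L=\log(1/\varepsilon)\ge3$. Let $X'$ be an independent copy of $X$, and let $f'_\varepsilon$ be the function $f_\varepsilon$ built from $X'$. Discard the pairs $(I,\beta)$ for which $c_{I,\beta}(X)$ is almost surely zero. By Lemma 2.7 the remaining coefficients are almost surely positive. Define
$$Z=\max_{I,\beta}\Big(\log c_{I,\beta}(X)-\log c_{I,\beta}(X')-\frac L2|I|\Big).$$
Then $\varepsilon^{|I|}c_{I,\beta}(X)\le e^Z\,\varepsilon^{|I|/2}c_{I,\beta}(X')$ for every pair. By (2),
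$$f_\varepsilon(u)\le f'_{\sqrt\varepsilon}(u)+Z\qquad\text{for all }u\text{ simultaneously.}$$
Take the expectation over $X$, then the infimum over $u$, and then the expectation over $X'$. Theorem 2.1 with $\eta=\varepsilon^{1/4}$ gives
$$\inf_u\mathbb Ef_\varepsilon(u)\le\mathbb E\log|\det X|^2+\big(e^{-L/4}+Ke^{-\kappa L/4}/\kappa\big)n+\mathbb EZ. \tag{3}$$

It remains to bound $\mathbb EZ$. Let $0<\lambda\le\kappa$ and $\tau=e^{-\lambda L/4}$. We apply Lemma 2.7 to $X$ with parameter $\lambda$, and to $X'$ with parameter $-\lambda$. Since $|\beta|=|I|$,
$$e^{\lambda\mathbb EZ}\le\mathbb Ee^{\lambda Z}\le e^{2B\lambda^2n}\sum_{I\subseteq[n]}\sum_{\beta\in\mathbb Z_+^n}\tau^{|I|+|\beta|}=e^{2B\lambda^2n}\Big(\frac{1+\tau}{1-\tau}\Big)^n .$$
Hence
$$\mathbb EZ\le\Big(2B\lambda+\frac{2\tau}{(1-\tau)\lambda}\Big)n .$$
If $8(\log L)/L\le\kappa$, choose $\lambda=8(\log L)/L$. Then $\tau=L^{-2}$ and $\mathbb EZ\le(16B\log L+1)\,n/L$. Otherwise $L$ is bounded in terms of $\kappa$, and $\lambda=\kappa$ gives $\mathbb EZ=O_{\kappa,K}(n)$. In both cases the error in (3) is at most $Cn(\log L)/L$. $\square$

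### 3.2 Homogeneous Matrices

A deterministic scaling can be averaged over symmetries, as in [NS16, Lemma 2.8].

**Proof of Theorem 1.2:** Let $P$ be a matrix in the group, with $Pe_i=e_{\pi(i)}$. Column $\pi(i)$ of $PXP^{-1}$ is $PX_i$, so $S_{\pi(i)}=PS_iP^{-1}$. It follows that $\mathbb Ef_\varepsilon(u)$ and
$$\varphi(u)=\log\det\Big(\sum_ie^{u_i}S_i\Big)-\sum_iu_i$$
are invariant when the coordinates of $u$ are permuted by $\pi$. Both functions are convex and unchanged by adding constants. By transitivity, the average of $u$ over the group is a constant vector. So both functions are minimized at $u=0$.

For $\varphi$ this gives $\operatorname{cap}(S_1,\dots,S_n)\ge\sigma^{2n}$. By Lemma 2.5 we have $\mathbb E|\det X|^2>0$, so Theorem 1.1 applies. Since $f_\varepsilon(0)\ge\log\det(XX^*+\varepsilon\sigma^2I)$, the first inequality follows. Each singular value that is at most $\varepsilon\sigma$ contributes at least $\log(1/\varepsilon)$ to its left hand side, which gives the second inequality. $\square$

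## 4 Eigenvalue Distributions

In this section $H_k$ is one of the sequences in Theorems 1.3, 1.4 and 1.6. We fix $z\in\mathbb C$, write $X=H_k-z$, and let $n=n_k$ be its size. The norms $\|H_k\|$ are bounded by a deterministic constant. By Lemma A.1, the columns of $X$ are independent and regular, with constants that do not depend on $k$. We use the following standard reduction [BC12].

**Lemma 4.1** *Suppose that $\frac1n\mathbb E\log|\det(H_k-z)|$ has a finite limit $V(z)$ for every $z$. Then the empirical eigenvalue distributions converge weakly, almost surely, to $\frac1{2\pi}\Delta V$.*

**Proof:** Let $V_k(z)=\frac1n\log|\det(H_k-z)|$. By Lemma 2.7, the Borel–Cantelli lemma and Fubini's theorem, almost surely $V_k(z)\to V(z)$ for almost every $z$. The $V_k$ are logarithmic potentials of probability measures on a fixed disc, so they are bounded in $L^2_{\rm loc}$. Hence they converge in $L^1_{\rm loc}$, and we may apply $\frac1{2\pi}\Delta$. $\square$

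### 4.1 Periodic Boundary

**Proof of Theorem 1.3:** Left multiplication by $\Gamma/N_k$ is transitive and preserves the law of $X$. The covariance matrices of the columns sum to $\sigma^2I$, where $\sigma^2=\sum_g|b_g|^2>0$. So for small $\varepsilon$, Theorem 1.2 gives
$$0\le\mathbb E\log\det(XX^*+\varepsilon I)-\mathbb E\log|\det X|^2\le\omega(\varepsilon/\sigma^2)\,n. \tag{4}$$

For large $k$ the quotient map is injective on any given finite subset of $\Gamma$. Hence, for each $m$, the moment $\frac1n\mathbb E\operatorname{tr}(XX^*)^m$ eventually equals the corresponding moment of the infinite operator. Approximating $\log(s+\varepsilon)$ uniformly by polynomials, we get
$$\tfrac1n\mathbb E\log\det(XX^*+\varepsilon I)\to2U_\varepsilon(z).$$
Let $k\to\infty$ and then $\varepsilon\to0$ in (4). We find that $U(z)$ is finite and that $\frac1n\mathbb E\log|\det X|\to U(z)$. Lemma 4.1 completes the proof. $\square$

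### 4.2 Diagonal Similarities

For $v\in\mathbb R^n$, let $X^v$ be the matrix with entries $e^{v_x-v_y}X_{xy}$, and put
$$G_\varepsilon(v)=\mathbb E\log\det\big(X^v(X^v)^*+\varepsilon I\big).$$
In Theorems 1.4 and 1.6 the diagonal noise gives $S_x\succeq\sigma^2e_xe_x^*$ for every $x$, where $\sigma=|b_0|$ in the first case.

**Lemma 4.2** *If $S_x\succeq\sigma^2e_xe_x^*$ for every $x$, and $0<\varepsilon\le e^{-3}\sigma^2$, then*
$$0\le\inf_vG_\varepsilon(v)-\mathbb E\log|\det X|^2\le\omega(\varepsilon/\sigma^2)\,n .$$

**Proof:** The lower bound holds because $\det X^v=\det X$. For the upper bound, note that $\mathbb E|\det X|^2=D(S_1,\dots,S_n)\ge\sigma^{2n}$. With $E=\operatorname{diag}(e^{u_x})$,
$$\mathbb Ef_{\varepsilon/\sigma^2}(u)\ge\mathbb E\log\det(XEX^*+\varepsilon E)-\log\det E=G_\varepsilon(-u/2).$$
Now apply Theorem 1.1. $\square$

We write $G_\varepsilon(v)=n\log\varepsilon+\mathbb E\Lambda_\varepsilon(X^v)$, where
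$$\Lambda_\varepsilon(Y)=\log\det(I+YY^*/\varepsilon)=\log\sum_{|I|=|J|}\varepsilon^{-|I|}\,|\det Y_{I,J}|^2 . \tag{5}$$
By (5), $\Lambda_\varepsilon$ is nonnegative, is additive over diagonal blocks, and can only decrease when we pass to a submatrix. Also $\Lambda_\varepsilon(Y^v)$ is convex in $v$.

Call an off-diagonal position $(x,y)$ an *edge* if $X_{xy}$ is not almost surely zero.

**Lemma 4.3** *In the setting of Theorem 1.4 or 1.6, fix $0<\varepsilon\le1$. If $G_\varepsilon(v)\le G_\varepsilon(0)$, then*
$$\sum_{\text{edges }(x,y)}(v_x-v_y)_+\le C_1n,$$
*where $C_1$ does not depend on $k$ or $v$.*

**Proof:** We have $\mathbb E\Lambda_\varepsilon(X^v)\le\mathbb E\Lambda_\varepsilon(X)=O(n)$. Each row and column contains a bounded number of edges. So greedy coloring splits the edges into a bounded number of classes, each of which is the diagonal of a submatrix whose other entries vanish. For each class,
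$$\Lambda_\varepsilon(X^v)\ge\sum_{(x,y)}\log\big(1+e^{2(v_x-v_y)}|X_{xy}|^2\big).$$
On edges, $\mathbb E\log|X_{xy}|^2$ is bounded below. Hence each term has expectation at least $2(v_x-v_y)_+-O(1)$. Summing over the classes proves the lemma. $\square$

### 4.3 Open Boundary

We show that linear functions $v$ are asymptotically optimal.

**Lemma 4.4** *In the setting of Theorem 1.4, for each $0<\varepsilon\le1$,*
$$\lim_{k\to\infty}\frac1n\inf_vG_\varepsilon(v)=2\inf_hU_\varepsilon(z,h).$$

**Proof:** Distances are taken in the $\ell_\infty$ norm. For $v_x=\langle h,x\rangle$ we have $X^v=(H^h)_{\Omega_k}-z$. Only $o(n)$ points of $\Omega_k$ lie within any fixed distance of its complement. So the moment argument of Section 4.1 gives
$$\tfrac1nG_\varepsilon(\langle h,\cdot\rangle)\to2U_\varepsilon(z,h) \tag{6}$$
along every Follner sequence. This proves the upper bound.

For the lower bound, pass to a subsequence that realizes the lower limit. Choose $v=v^{(k)}$ within $1$ of the infimum and with $G_\varepsilon(v)\le G_\varepsilon(0)$.

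*Averaging translates of $v$.* Let $R=R_k\to\infty$ so slowly that only $o(n)$ points of $\Omega_k$ are within distance $2R$ of the complement. Put
$$\theta(x)=\min\big\{1,\ (\operatorname{dist}(x,\Omega_k^c)/R-1)_+\big\}.$$
This function is $1/R$-Lipschitz, and $\Theta=\sum_x\theta(x)=(1-o(1))n$. For fixed $g\in\mathbb Z^d$ and large $k$, define
$$w_k(g)=\frac1\Theta\sum_x\theta(x)\,(v_{x+g}-v_x).$$

By the semigroup assumption there are paths of edges from $x$ to $x+g$ and from $x+g$ to $x$, whose shapes do not depend on $x$. For large $k$ they stay in $\Omega_k$ whenever $\operatorname{dist}(x,\Omega_k^c)\ge R/2$. Summing Lemma 4.3 along these paths gives
$$\sum_{x:\ \operatorname{dist}(x,\Omega_k^c)\ge R/2}|v_{x+g}-v_x|\le C_gn .$$
Thus $w_k(g)$ is bounded in $k$. Moreover
$$w_k(g+g')-w_k(g')-w_k(g)=\frac1\Theta\sum_x\big(\theta(x-g')-\theta(x)\big)(v_{x+g}-v_x)=O\big(C_g|g'|/R\big).$$
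Along a further subsequence, $w_k$ therefore converges pointwise to an additive function on $\mathbb Z^d$. Write this function as $\langle h,\cdot\rangle$.

*Cutting into boxes.* Let $\Pi=\{0,\dots,m-1\}^d$ and $\rho=\max_{g\in A}|g|$. For $w\in\mathbb R^\Pi$ put
$$\Phi(w)=\mathbb E\Lambda_\varepsilon\big((H_\Pi-z)^w\big).$$
This function is nonnegative, convex, continuous, and unchanged by adding constants.

Let $x$ range over one coset of $(m+\rho)\mathbb Z^d$. The boxes $x+\Pi$ that lie in $\Omega_k$ then index a block diagonal submatrix of $X^v$. Averaging over the cosets and applying Jensen's inequality, we get, for large $k$,
$$(m+\rho)^d\,\mathbb E\Lambda_\varepsilon(X^v)\ge\sum_{x:\ x+\Pi\subseteq\Omega_k}\Phi(v_{x+\cdot})\ge\sum_x\theta(x)\,\Phi(v_{x+\cdot}-v_x)\ge\Theta\,\Phi(w_k).$$
Hence
$$\liminf_k\tfrac1nG_\varepsilon(v)\ge\log\varepsilon+(m+\rho)^{-d}\,\Phi(\langle h,\cdot\rangle).$$
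The vector $h$ does not depend on $m$. By (6) applied to boxes, the right hand side tends to $2U_\varepsilon(z,h)$ as $m\to\infty$. $\square$

**Proof of Theorem 1.4:** By Lemmas 4.2 and 4.4, every limit point of $\frac1n\mathbb E\log|\det X|^2$ is within $\omega(\varepsilon/|b_0|^2)$ of $2\inf_hU_\varepsilon(z,h)$. The latter is finite, since it is at least $\log\varepsilon$. As $\varepsilon\to0$ it decreases to $2\inf_hU(z,h)$, because two infima commute. Now apply Lemma 4.1. $\square$

Corollary 1.5 is proved in Appendix B.

### 4.4 Expanders

On an expander, a good scaling is bounded at most sites. A bounded scaling has the same effect as a change in $\varepsilon$.

**Proof of Theorem 1.6:** We show that for every $\delta>0$ there is an $\varepsilon_*>0$, independent of $k$, such that
$$G_{\varepsilon_*}(0)\le\mathbb E\log|\det X|^2+2\delta n. \tag{7}$$
For every $\varepsilon>0$ we have $\frac1nG_\varepsilon(0)\to\int\log(s^2+\varepsilon)\,d\nu_z$. So (7) and Lemma 4.1 imply the theorem.

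By Lemma 4.2, we can fix $\varepsilon\le1$ and choose $v=v^{(k)}$ with
$$G_\varepsilon(v)\le G_\varepsilon(0),\qquad G_\varepsilon(v)\le\mathbb E\log|\det X|^2+\delta n.$$
Shift $v$ so that $0$ is a median. Apply the expansion assumption to the sets $\{v>t\}$ and $\{v<-t\}$, and integrate over $t>0$. With Lemma 4.3 this gives
$$c\sum_x|v_x|\le\sum_{\text{edges}}(v_x-v_y)_+\le C_1n .$$
Let $R_0=1+\log(1/\varepsilon)$ and $R_1>R_0$. Since $\int_{R_0}^{R_1}\#\{x:|v_x|>R\}\,dR\le C_1n/c$, there is an $R\in[R_0,R_1]$ for which $T=\{x:|v_x|>R\}$ satisfies
$$R\,|T|\le\frac{C_1n}{c\log(R_1/R_0)}. \tag{8}$$

Let $Y$ be the principal submatrix of $X$ on $T^c$, and put $\varepsilon'=\varepsilon e^{-4R}$. A minor of $Y^v$ that omits $j$ rows and $j$ columns is, in modulus, at least $e^{-2Rj}$ times the same minor of $Y$. By (5),
$$G_\varepsilon(v)\ge|T|\log\varepsilon+\mathbb E\log\det\big(Y^v(Y^v)^*+\varepsilon I\big)\ge|T|\log\varepsilon+\mathbb E\log\det(YY^*+\varepsilon'I).$$
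On the other hand, $X$ differs from $Y\oplus0$ by a matrix of rank at most $2|T|$. Interlacing of singular values gives
$$\Lambda_{\varepsilon'}(X)\le\Lambda_{\varepsilon'}(Y)+2|T|\log\big(1+\|X\|^2/\varepsilon'\big).$$
Together these yield $G_{\varepsilon'}(0)\le G_\varepsilon(v)+O(R|T|)$, where the constant depends only on the bound for $\|X\|$. By (8), the last term is at most $\delta n$ once $R_1$ is large. Since $G_\varepsilon(0)$ increases with $\varepsilon$, (7) holds with $\varepsilon_*=\varepsilon e^{-4R_1}$. $\square$

## 5 Conclusion

We showed that the typical determinant of a matrix with independent regular columns is the value of a geometric program. In this class, diagonal scaling is the only obstruction to passing from singular values to eigenvalues. Symmetry or expansion removes the obstruction. On a lattice with open boundary it reduces to a single vector $h$.

Two questions remain. The first is whether the factor $\log\log(1/\varepsilon)$ can be removed from Theorem 1.1. The second concerns distributions with atoms, such as Bernoulli potentials or the discrete rounding of [NS16], which our results do not cover. For these the determinant can vanish with positive probability, so Theorem 1.1 fails as stated. Theorem 1.3 needs an estimate only for almost every $z$, and may still hold.

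## References

[Bar99] A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures Algorithms*, 14, 1999.

[BB08] J. Borcea and P. Brändén. Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products. *Duke Math. J.*, 143, 2008.

[BC12] C. Bordenave and D. Chafaï. Around the circular law. *Probab. Surv.*, 9, 2012.

[BPZ19] A. Basak, E. Paquette, and O. Zeitouni. Regularization of non-normal matrices by Gaussian noise: the banded Toeplitz and twisted Toeplitz cases. *Forum Math. Sigma*, 7, 2019.

[Bro86] L. G. Brown. Lidskii's theorem in the type II case. In *Geometric Methods in Operator Algebras*, 1986.

[BX26] N. Bansal and Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.

[CHNR18] N. Cook, W. Hachem, J. Najim, and D. Renfrew. Non-Hermitian random matrices with a variance profile (I). *Electron. J. Probab.*, 23, 2018. arXiv:1612.04428.

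[Dys53] F. J. Dyson. The dynamics of a disordered linear chain. *Phys. Rev.*, 92, 1953.

[ESV17] J. B. Ebrahimi, D. Straszak, and N. K. Vishnoi. Subdeterminant maximization via nonconvex relaxations and anti-concentration. In *FOCS*, 2017.

[GK00] I. Goldsheid and B. Khoruzhenko. Eigenvalue curves of asymmetric tridiagonal random matrices. *Electron. J. Probab.*, 5, 2000.

[GK05] I. Goldsheid and B. Khoruzhenko. The Thouless formula for random non-Hermitian Jacobi matrices. *Israel J. Math.*, 148, 2005.

[GS00] L. Gurvits and A. Samorodnitsky. A deterministic polynomial-time algorithm for approximating mixed discriminant and mixed volume. In *STOC*, 2000.

[Gur08] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15, 2008.

[GWZ14] A. Guionnet, P. M. Wood, and O. Zeitouni. Convergence of the spectral measure of non-normal matrices. *Proc. Amer. Math. Soc.*, 142, 2014.

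[Han26] Y. Han. The circular law for non-Hermitian random band matrices: optimal bandwidth, periodic profile and discrete law. arXiv:2609.01295, 2026.

[Hir67] I. I. Hirschman. The spectra of certain Toeplitz matrices. *Illinois J. Math.*, 11, 1967.

[HN96] N. Hatano and D. R. Nelson. Localization transitions in non-Hermitian quantum mechanics. *Phys. Rev. Lett.*, 77, 1996.

[HS26] Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547, 2026.

[Kar26] V. Kargin. Fuglede–Kadison determinants of shifted matrix semicircles. arXiv:2610.15180, 2026.

[MS24] T. Mai and R. Speicher. Fuglede–Kadison determinants of matrix-valued semicircular elements. Preprint, 2024.

[NS16] A. Nikolov and M. Singh. Maximizing determinants under partition constraints. In *STOC*, 2016.

[Rog61] B. A. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.*, 6, 1961.

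[RZ16] M. Rudelson and O. Zeitouni. Singular values of Gaussian matrices and permanent estimators. *Random Structures Algorithms*, 48, 2016.

[Śni02] P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.*, 193, 2002.

[SS60] P. Schmidt and F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. *Math. Scand.*, 8, 1960.

[SSS23] A. Sah, J. Sahasrabudhe, and M. Sawhney. The limiting spectral law for sparse iid matrices. Preprint, 2023.

[SV26] Y. Sun and J. Vondrák. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.

[Tik23] K. Tikhomirov. On pseudospectrum of inhomogeneous non-Hermitian random matrices. arXiv:2307.08211, 2023.

[Wag11] D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 48, 2011.

[WSW24] H.-Y. Wang, F. Song, and Z. Wang. Amoeba formulation of non-Bloch band theory in arbitrary dimensions. *Phys. Rev. X*, 14, 021011, 2024.

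## A Regular Vectors

For a real random variable $Y$, let $\mathcal Q(Y,\ell)$ be the largest probability of a closed interval of length $\ell$. The Kolmogorov–Rogozin inequality [Rog61] states that, for independent $Y_j$ and $0<\ell_j\le\ell$,
$$\mathcal Q\Big(\sum_jY_j,\ \ell\Big)\le C_0\,\ell\,\Big(\sum_j\ell_j^2\big(1-\mathcal Q(Y_j,\ell_j)\big)\Big)^{-1/2},$$
where $C_0$ is an absolute constant.

**Lemma A.1** *Let the $\xi_j$ be independent copies of a Hölder variable. For all deterministic vectors $m,b_j$, the vector $Z=m+\sum_j\xi_jb_j$ is $(\gamma/10,K)$-regular, where $K$ depends only on $K_0$ and $\gamma$.*

**Proof:** Write $w^*Z=a+F$, where $F=\sum_j\beta_j\xi_j$. If $\beta=0$ there is nothing to prove. Otherwise discard the zero terms and normalize so that $\sum_j|\beta_j|^2=1$. We first claim that
$$\sup_{a}\Pr[|a+F|\le t]=O(t^{\gamma/2})\qquad\text{for }0<t\le1. \tag{9}$$
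If some $|\beta_j|\ge\sqrt t$, condition on the other variables and use the Hölder bound for $\xi_j$.

Otherwise, choose $0<c_0\le1$ with $K_0c_0^\gamma\le\frac12$. For each $j$, at least one of $\operatorname{Re}(\beta_j\xi_j)$ and $\operatorname{Im}(\beta_j\xi_j)$ has $\mathcal Q(\cdot,c_0|\beta_j|)\le\frac34$. If not, $\xi_j$ would lie in a disc of radius $c_0$ with probability greater than $\frac12$. One of the two alternatives therefore holds on a set of indices carrying at least half of $\sum_j|\beta_j|^2$. Apply the Kolmogorov–Rogozin inequality to the corresponding part of $F$, with $\ell_j=c_0|\beta_j|$ and $\ell=2\sqrt t$. This gives the bound $O(\sqrt t)$ and proves (9).

Now let $t\le\frac14$, and consider the event $|a+F|\le t\sqrt{|a|^2+1}$. If $|a|\le t^{-1/2}$, it implies $|a+F|\le2\sqrt t$, which has probability $O(t^{\gamma/4})$ by (9). If $|a|>t^{-1/2}$, it implies $|F|\ge|a|/2$, which has probability at most $4t$ by Chebyshev's inequality. Since $\mathbb E|a+F|^2=|a|^2+1$, integrating this tail bounds the negative moment of order $\gamma/5$. $\square$

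## B Omitted Proofs

**Proof of Lemma 2.7:** As a function of any one column, $c$ is either constant or a PSD quadratic form. This remains true after other columns are integrated out.

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and put $c_i=\mathbb E[c\mid\mathcal F_i]$. By induction and Lemma 2.6, $c_i>0$ almost surely. The same lemma shows that $\zeta=c_i/c_{i-1}$ satisfies
$$\mathbb Ee^{\kappa|\log\zeta|}\le\mathbb E\zeta^\kappa+\mathbb E\zeta^{-\kappa}\le K+1.$$
So $\log c$ is integrable.

Let $\mathbb E_i$ integrate over $X_i$ alone, and put $\zeta_i=c/\mathbb E_ic$. Again $\mathbb E_ie^{\kappa|\log\zeta_i|}\le K+1$. By independence, the martingale differences of $\log c$ are
$$d_i=\mathbb E\big[\log\zeta_i-\mathbb E_i\log\zeta_i\ \big|\ \mathcal F_i\big].$$
Jensen's inequality gives $\mathbb E[e^{\kappa|d_i|}\mid\mathcal F_{i-1}]\le(K+1)^2$. For $|\lambda|\le\kappa$, comparing power series shows that
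$$e^{\lambda d}\le1+\lambda d+(\lambda/\kappa)^2e^{\kappa|d|}.$$
Hence $\mathbb E[e^{\lambda d_i}\mid\mathcal F_{i-1}]\le e^{B\lambda^2}$. Multiplying over $i$ proves the first bound. Markov's inequality with $\lambda=\pm\delta/(2B)$ proves the second. $\square$

**Proof of Corollary 1.5:** We indicate the dependence on $b=b_0$ by a superscript. By the Fourier transform, $U^0(z,h)$ is the integral in the statement.

By (5), $\log\det(YY^*+\varepsilon I)$ is subharmonic in each entry of $Y$. So adding independent rotation invariant variables to the diagonal cannot decrease its expectation. The limit (6) also holds for $b=0$, and we conclude that $U^b_\varepsilon(z,h)\ge U^0_\varepsilon(z,h)$. For fixed $\varepsilon$, continuity in the operator norm gives $U^b_\varepsilon(z,h)\to U^0_\varepsilon(z,h)$ as $b\to0$. Therefore
$$U^b(z,h)\ge U^0(z,h)\qquad\text{and}\qquad\limsup_{b\to0}U^b(z,h)\le U^0(z,h).$$
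It follows that $\inf_hU^b(z,h)\to\inf_hU^0(z,h)$ for every $z$. For $0<|b|\le1$, the functions on the left agree almost everywhere with potentials of probability measures on a fixed disc. So the measures converge weakly, as in Lemma 4.1. $\square$

**Near optimality of Theorems 1.1 and 1.2:** We recall the usual random walk explanation of Dyson's singularity. Let $X_i=\alpha_ie_i+\beta_ie_{i+1}$, with indices modulo $n$ and independent standard complex Gaussians $\alpha_i,\beta_i$. Theorem 1.2 applies with $\mathbb EXX^*=2I$, and $u=0$ is optimal. Let $L=\log(1/\varepsilon)$ be large, let $m=\lceil L^2\rceil$, and let $n\ge2m+2$.

Define a vector $w$ supported on $[j,j+2m]$ by $w_j=1$ and $w_{i+1}=-\beta_iw_i/\alpha_{i+1}$. Then
$$Xw=\alpha_jw_je_j+\beta_{j+2m}w_{j+2m}e_{j+2m+1}.$$
The sequence $\log|w_i|$ is a symmetric random walk with finite variance. By the central limit theorem, the following three independent events hold together with probability bounded below:

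- the walk rises by at least $L$ over its first $m$ steps;
- it falls by at least $L$ over the next $m$ steps;
- $|\alpha_j|\le1$ and $|\beta_{j+2m}|\le1$.

In that case $\|Xw\|\le\sqrt2\,\varepsilon\|w\|$.

There is room for $\lfloor n/(2m+2)\rfloor$ such vectors with disjoint supports and disjointly supported images. So in expectation $\Omega(n/L^2)$ singular values are at most $\sqrt2\,\varepsilon$. Each contributes at least $L$ to $f_\varepsilon(0)-\log|\det X|^2$. The gap in Theorem 1.1 is therefore $\Omega(n/L)$. $\square$
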